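# Recursive Estimation of Autoregressive Models With Markov Regime Beyond the Stable Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theory of recursive maximum-likelihood estimation for autoregressive (AR) models with Markov regime is local, and it requires ergodic data and an integrable score. For the linear Gaussian model, we give a fixed-memory recursion that is free of these restrictions. We assume known orders, distinct regimes, positive transition probabilities, and a parameter interior to a known compact set. If the top Lyapunov exponent is nonnegative, we add an algebraic condition that holds for almost all AR coefficients. From any initial value, the estimates converge almost surely to the true parameter, up to relabeling, and they are asymptotically normal with inverse-information covariance. The data may be stable, heavy-tailed, critical, or explosive. Under the algebraic condition, the AR coefficients are estimated at the rate $(\sum_{t\le n}Y_t^2)^{-1/2+o(1)}$. Global convergence and efficiency are also proved for smooth, identifiable, geometrically ergodic nonlinear models with polynomial growth.**

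***Index Terms*—Asymptotic efficiency, explosive autoregression, global convergence, Markov regime, recursive estimation.**

## I. Introduction

An AR model with Markov regime describes a signal whose dynamics switch among finitely many modes according to an unobserved Markov chain. Often one mode is unstable, as with a fault or a speculative bubble. Such a mode can make the stationary variance infinite, and if it is visited often enough, no stationary version exists. We ask whether the parameters can still be estimated online, by one algorithm that is not told which situation it faces.

Recursive estimation of hidden Markov models (HMMs) was analyzed by Rydén [18] and by LeGland and Mevel [16]. Krishnamurthy and Yin [11] extended the recursive maximum-likelihood estimation (RMLE) algorithm to AR models with Markov regime. Their convergence theorem [11, Theorem 3.4] assumes that the data and the filter are geometrically ergodic and that the score is uniformly integrable. It gives convergence to an invariant set of an ordinary differential equation (ODE). Convergence to the true parameter needs further hypotheses on that ODE, and it is an assumption in their results on rates and efficiency. For analytic HMMs, Tadić [20] later proved convergence to a single stationary point of the likelihood, which need not be the true parameter. Online EM algorithms [6], [15] and multi-step estimator processes [13] have also been studied for ergodic data.

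The results we know for unstable or nonstationary data concern other problems. Lai and Wei [14] proved consistency of least squares for a single regime with arbitrary roots. Berkes, Horváth, and Ling [4] treated off-line estimation of a nonstationary random-coefficient model. Liu, Liu, and Guo [17] obtained global convergence for a class of mixed linear regressions, and Vidal and Anderson [21] gave a recursive algebraic identifier for noise-free switched systems. The analysis of switched least squares in [19] assumes observed regimes and $\sum_{t\le n}Y_t^2=O(n)$.

Our contributions are the following.

1) Section III treats smooth, identifiable, geometrically ergodic models with positive transitions and polynomial growth. A modified RMLE recursion converges globally and is efficient. The stationary law needs only a moment of some positive order, so the mean ODE need not exist.

2) Section IV contains the main result, Theorem 4.1. For the linear Gaussian model of [11, Example 2.4], with positive transitions and distinct regimes, it removes ergodicity. Only a null set of coefficients, all with nonnegative Lyapunov exponent, is excluded. In the critical and explosive cases, the noise levels and transition probabilities are estimated as accurately as if the regimes were observed and the AR coefficients known.

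3) Section V shows that the algorithm of [11] fails for first-order explosive models with distinct coefficients, so a modification is necessary. It also shows that our rate exponent for the AR coefficients cannot be improved.

Several ingredients are borrowed. Correcting a preliminary estimate by scoring is Le Cam's idea, made recursive in [13]. Filter forgetting follows [7], the identifiability argument follows [12], and assigning data to a mode before a least-squares update appears in [2]. The lemma on invariant measures of matrix products is Furstenberg's [8].

## II. Problem Formulation

### A. Signal Model

Let $\{X_t\}$ be a Markov chain on $S=\{1,\dots,r\}$, $r\ge2$, with transition matrix $A(\varphi)=(a_{ij}(\varphi))$. Put $Z_t=(Y_{t-1},\dots,Y_{t-d})'$, $d\ge1$. Given the regime path and the earlier observations, $Y_t$ has density $f_{X_t}(\cdot|Z_t;\varphi)$. An HMM is the case in which $f_i$ does not depend on $Z_t$.

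The initial state $(X_0,Z_1)$ is fixed and arbitrary. The true parameter $\varphi^*$ is interior to a known compact convex set $\Phi\subset\mathbb R^p$. A finite group of affine isometries of $\Phi$, possibly trivial, acts by permuting the regime labels. Its elements are called *relabelings*.

C1) On $\Phi$, $a_{ij}(\varphi)\ge\epsilon>0$. The functions $a_{ij}$ and $\log f_i$ are three times continuously differentiable in $\varphi$ near $\Phi$. On $\Phi$, $\log f_i(y|z;\varphi)$ and these derivatives are bounded by $C(1+|y|+|z|)^C$, and for each $m$,
$$\int|y|^mf_i(y|z;\varphi)\,dy\le C_m(1+|z|)^{C_m}.$$

C2) Under $\varphi^*$, the chain $(X_t,Z_{t+1})$ has an invariant law under which $|Z_t|^\kappa$ is integrable for some $\kappa>0$. Its $n$-step law from $(i,z)$ is within $C(1+|z|)^C\rho^n$ of the invariant law in total variation.

*Notation:* The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. In almost-sure statements they, and the $O(\cdot)$ and $o(\cdot)$ terms, may depend on the sample path. Let $\mathcal F_t=\sigma(X_l,Y_l:l\le t)$ and $\mathcal Y_t=\sigma(Y_l:l\le t)$. Under C2), $\bar P$ and $\bar E$ refer to the two-sided stationary process.

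### B. Prediction Filter

With $F_t=\operatorname{diag}(f_i(Y_t|Z_t;\varphi))$, the filter, the predictive density, and the score are
$$u_{t+1}=\frac{A(\varphi)'F_tu_t}{\mathbf 1'F_tu_t},\qquad p_t(y;\varphi)=\sum_iu_{ti}f_i(y|Z_t;\varphi),\qquad s_t(\varphi)=\nabla\log p_t(Y_t;\varphi).\tag{1}$$
The derivative $\nabla u_t$ is propagated by differentiating (1). Filters start from a probability vector that has entries at least $\epsilon$ and does not depend on $\varphi$.

*Lemma 2.1:* Assume C1). Let $\Lambda\ge2$ bound $|y|$ and all $|Z_l|$ from the start of the filters to time $t$. Uniformly on $\Phi$:

i) $\log p_t(y;\varphi)$ and its derivatives up to order three are bounded by $\Lambda^C$.

ii) If two filters start at or before time $t-m$, then
$$|\log p_t-\log\tilde p_t|\le C\rho^m,\qquad|\nabla\log p_t-\nabla\log\tilde p_t|\le\Lambda^C\rho^m.$$

The same bounds hold for $\log u_{ti}$.

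*Proof:* Write $u_{ti}\propto e^{\lambda_{ti}}$, where $\lambda_{t+1}=\Gamma_t(\lambda_t,\varphi)$ and $\Gamma_{tj}=\log\sum_ie^{\lambda_i}f_ia_{ij}$. Let osc denote the largest minus the smallest entry. The Jacobian of $\Gamma_t$ in $\lambda$ is a stochastic matrix whose rows all dominate $\epsilon$ times one probability vector. Hence $\Gamma_t$ and its Jacobian contract osc by the factor $1-\epsilon$. Both filters have entries in $[\epsilon,1]$ at time $t-m$, so $\operatorname{osc}(\lambda_t-\tilde\lambda_t)\le C(1-\epsilon)^m$.

For $l<t$, the derivatives of $\Gamma_l$ of orders one to three are bounded by $\Lambda^C$, because $Y_l$ is a coordinate of $Z_{l+1}$. Those of order at least two vanish when a $\lambda$-direction equals $\mathbf 1$. Thus, for $j\le3$,
$$\operatorname{osc}\nabla^j\lambda_{l+1}\le(1-\epsilon)\operatorname{osc}\nabla^j\lambda_l+\Lambda^C\Big(1+\max_{1\le i<j}\operatorname{osc}\nabla^i\lambda_l\Big)^3 .$$
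Induction on $j$ bounds these oscillations by $\Lambda^C$. Subtracting the first-derivative recursions of the two filters gives
$$\operatorname{osc}\nabla(\lambda_{l+1}-\tilde\lambda_{l+1})\le(1-\epsilon)\operatorname{osc}\nabla(\lambda_l-\tilde\lambda_l)+\Lambda^C\operatorname{osc}(\lambda_l-\tilde\lambda_l),$$
so this oscillation is at most $\Lambda^C\rho^m$ at time $t$. Finally, $\log p_t=\log\sum_ie^{\lambda_{ti}}f_i-\log\sum_ie^{\lambda_{ti}}$ and $\log u_{ti}$ have partial derivatives bounded by $\Lambda^C$, and they do not change when a constant is added to $\lambda_t$. The chain rule completes the proof. □

### C. Fisher Information

Assume C1) and C2). Start the filter from the uniform vector at time $-m$ and evaluate it at time $0$. For $\eta>0$,
$$\bar P\Big(\max_{-m\le l\le1}|Z_l|>e^{\eta m}\Big)\le C(m+2)e^{-\eta\kappa m}.$$
By Lemma 2.1 and the Borel–Cantelli lemma, with probability one (w.p. 1) the filter, the density at each $y$, and their gradients converge uniformly on $\Phi$ as $m\to\infty$. Call the limiting density $p_\infty(y;\varphi)$. At $\varphi^*$ it is the conditional density of $Y_0$ given the past observations. The same estimates show that the scores at $\varphi^*$ satisfy
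$$\bar P\big(|s^{(m)}-s_\infty|>1/m\big)\le Ce^{-cm}.\tag{2}$$
The Fisher information in direction $v$ is $q(v)=\bar E(v's_\infty)^2\in[0,\infty]$.

C3) If $p_\infty(\cdot;\varphi)=p_\infty(\cdot;\varphi^*)$ w.p. 1, then $\varphi$ is a relabeling of $\varphi^*$. Moreover, $q(v)>0$ for $v\ne0$.

Define the inverse information $\Sigma$ by
$$w'\Sigma w=\sup_v\{2w'v-q(v)\}.\tag{3}$$
When $q$ is finite, $\Sigma$ is the inverse of the Fisher matrix. In general, it inverts $q$ on the subspace $\{q<\infty\}$ and vanishes on the orthogonal complement.

### D. The Algorithm

For $k\ge0$, *epoch* $k$ is $\mathcal E_k=\{2^k,\dots,2^{k+1}-1\}$. Put
$$T_k=2^{\sqrt k},\qquad m_k=k^2,\qquad\Delta_k=2^{-k/(9p)}.$$
Choose any $\theta_0,\bar\varphi_0\in\Phi$ and set $J_0=I$. Epoch $k$ uses the following operations.

*Gate:* A *run* is a maximal interval of the epoch on which $|Z_t|\le T_k$. The filter restarts from the uniform vector at the beginning of each run and is idle between runs. Put $\chi_t=1$ if $t$ belongs to a run that began at or before $t-m_k$, and $\chi_t=0$ otherwise. Note that $\chi_t$ is $\mathcal Y_{t-1}$-measurable.

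*Scan:* Take a regular grid of $\lfloor2^{k/(2p)}\rfloor^p$ points in a fixed cube containing $\Phi$, and project it onto $\Phi$. Visit the points one at a time, giving each point $\varphi$ its own block of $\lfloor2^{k/2}\rfloor$ observations. With a second filter, whose runs are also cut at block boundaries, average the loss
$$-\chi_t\log p_t(Y_t;\varphi)\tag{4}$$
over the block. Store only the best point so far. The winner, relabeled to be closest to $\bar\varphi_k$, is the next *pilot* $\bar\varphi_{k+1}$.

*Update:* Let $\psi_k=\theta_{2^k-1}$ if this point lies in $\Phi$ and within $\Delta_k$ of $\bar\varphi_k$. Otherwise let $\psi_k=\bar\varphi_k$. For $t\in\mathcal E_k$, with $s_t=s_t(\psi_k)$,
$$J_t=J_{t-1}+\chi_ts_ts_t',\qquad\theta_t=\theta_{t-1}+\chi_tJ_t^{-1}s_t\big[1-s_t'(\theta_{t-1}-\psi_k)\big].\tag{5}$$

The grid is generated by a counter. Hence the number of real registers, and the number of arithmetic operations and function evaluations per observation, do not grow with time.

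## III. Asymptotic Properties: Ergodic Models

### A. Preliminaries

A quantity is *negligible* if it is $O(e^{-ck^2})$. A family of random variables attached to epoch $k$ is *tame* if, for every $m$, their $L^m$ norms are uniformly at most $2^{o(k)}$. The next lemma uses none of C1)–C3).

*Lemma 3.1:* For each $k$, take at most $2^{Ck}$ sums over deterministic intervals $\mathcal T\subset\mathcal E_k$, whose terms $\xi_t$ are tame and adapted to a filtration $\mathcal G_t$. Let $1\le L\le2^k$. W.p. 1, uniformly over these sums, $|\xi_t|\le2^{o(k)}$ and
$$\Big|\sum_{t\in\mathcal T}\big(\xi_t-E[\xi_t|\mathcal G_{t-L}]\big)\Big|\le2^{o(k)}(L|\mathcal T|+L^2)^{1/2}.$$

*Proof:* Each residue class modulo $L$ gives a martingale. By the Burkholder and Minkowski inequalities, the bounds hold in every $L^m$. Given $\eta>0$, Markov's inequality with large $m$ shows that the probability of exceeding one of them by a factor $2^{\eta k}$ is summable in $k$. □

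For the rest of this section, assume C1)–C3). For $t\in\mathcal E_k$, let $\chi_t^\circ$ be the indicator that $|Z_l|\le T_k$ for all $t-m_k\le l\le t$. Let $p_t^\circ$ come from the uniform filter started at $t-m_k$, and let $s_t^\circ$ be its score at $\varphi^*$. Except at the first $m_k$ times of an epoch or block, $\chi_t=\chi_t^\circ$. When $\chi_t=1$, Lemma 2.1 shows that replacing $\log p_t$ and $s_t(\varphi^*)$ by their circled versions causes a negligible error.

Suppose that $\xi_t=\chi_t^\circ g(Z_{t-m_k},\dots,Z_t,Y_t)$ with $|g|\le(2+T_k+|Y_t|)^C$. These variables are tame by C1). By C2) and the Borel–Cantelli lemma, $|Z_t|\le t^C$ eventually. A second use of C2) shows that $E[\xi_t|\mathcal F_{t-2m_k-1}]-\bar E\xi_t$ is negligible. Lemma 3.1 therefore gives, with the same uniformity,
$$\sum_{t\in\mathcal T}\xi_t=|\mathcal T|\,\bar E\xi_t+O\big(2^{o(k)}|\mathcal T|^{1/2}\big).\tag{6}$$

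Let $\mathcal I_k=\bar E[\chi^\circ s^\circ s^{\circ\prime}]$ and $\bar{\mathcal I}_n=n^{-1}\sum_{t\le n}\mathcal I_{k(t)}$, where $k(t)$ is the epoch of $t$.

*Lemma 3.2:* For large $n$, $\bar{\mathcal I}_n\ge cI$. Moreover, $\bar{\mathcal I}_n^{-1}\to\Sigma$.

*Proof:* Shift the windows to end at time $0$. The probabilities $\bar P(\chi^\circ=0)\le Ck^2T_k^{-\kappa}$ are summable. Hence $\chi^\circ\to1$ and $\chi^\circ s^\circ\to s_\infty$ w.p. 1. By Fatou's lemma,
$$\liminf_jv_j'\mathcal I_{k_j}v_j\ge q(v)\quad\text{whenever }k_j\to\infty,\ v_j\to v.$$
Split the expectation according to the event in (2), and use $\bar E[\chi^\circ|s^\circ|^4]\le2^{o(k)}$. This gives $\limsup_kv'\mathcal I_kv\le q(v)$.

Both inequalities pass to the averages $\bar{\mathcal I}_n$. The first, with C3) and compactness of the unit sphere, gives $\bar{\mathcal I}_n\ge cI$. The maximizers in $w'\bar{\mathcal I}_n^{-1}w=\sup_v\{2w'v-v'\bar{\mathcal I}_nv\}$ are then bounded, and the two inequalities give convergence to (3). □

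### B. Convergence

*Lemma 3.3:* W.p. 1, the pilots converge to one relabeling of $\varphi^*$, with error at most $2^{-k/(8p)+o(k)}$.

*Proof:* Let $\mathcal O$ be the set of relabelings of $\varphi^*$. Define
$$K_k(\varphi)=\bar E\Big[\chi^\circ\log\frac{p^\circ(Y_0;\varphi^*)}{p^\circ(Y_0;\varphi)}\Big],\qquad H_k(\varphi)=\bar E\Big[\chi^\circ\!\int\!\big(\sqrt{p^\circ(y;\varphi)}-\sqrt{p^\circ(y;\varphi^*)}\big)^2dy\Big].$$
The true conditional density is $p^\circ(\cdot;\varphi^*)(1+O(\rho^{m_k}))$. Since relative entropy dominates the squared Hellinger distance, $K_k\ge H_k$ up to a negligible error.

We claim that $H_k(\varphi)\ge c\operatorname{dist}(\varphi,\mathcal O)^2$ for large $k$. Otherwise, after relabeling, there are $k_j\to\infty$ and $\varphi_j\to\tilde\varphi$ such that $\varphi^*$ is a point of $\mathcal O$ nearest to $\varphi_j$ and
$$H_{k_j}(\varphi_j)/|\varphi_j-\varphi^*|^2\to0.$$
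If $\tilde\varphi\ne\varphi^*$, then $\tilde\varphi\notin\mathcal O$, while Fatou's lemma gives $p_\infty(\cdot;\tilde\varphi)=p_\infty(\cdot;\varphi^*)$. If $\tilde\varphi=\varphi^*$, pass to a subsequence along which $(\varphi_j-\varphi^*)/|\varphi_j-\varphi^*|\to v$. Uniform convergence of the gradients and Fatou's lemma give $q(v)=0$. Both conclusions contradict C3).

By (6), each block average of (4) equals $K_k(\varphi)$, plus a term independent of $\varphi$, plus $O(2^{-k/4+o(k)})$. By Lemma 2.1, the grid point nearest to $\varphi^*$ has $K_k\le2^{-k/(2p)+o(k)}$. The winner thus has $K_k\le2^{-k/(4p)+o(k)}$, so it lies within $2^{-k/(8p)+o(k)}$ of $\mathcal O$. As $\mathcal O$ is finite, the relabeling rule eventually keeps the pilots near one point of $\mathcal O$. □

Recursion (5) commutes with relabeling, and the sums to which we apply Lemma 3.1 below do not involve the pilots. We may therefore relabel each sample path so that the pilots tend to $\varphi^*$.

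*Theorem 3.4:* Assume C1)–C3). For any initial values, after a random time-independent relabeling,
$$|\theta_n-\varphi^*|\le n^{-1/2+o(1)}\quad\text{w.p. 1.}$$

*Proof:* Put $d_k=\psi_k-\varphi^*$. For large $k$, the pilot is within $\Delta_k/2$ of $\varphi^*$, while a rejected $\theta_{2^k-1}$ is at least that far away. Hence
$$|d_k|\le\min\{2\Delta_k,\ |\theta_{2^k-1}-\varphi^*|\}.\tag{7}$$
By (6), (7), and Lemma 2.1,
$$J_n/n-\bar{\mathcal I}_n=O(n^{-c}),\tag{8}$$
so $J_n\ge cnI$ for large $n$. Summing (5) gives
$$J_n(\theta_n-\varphi^*)=\theta_0-\varphi^*+\sum_{t\le n}\chi_t\big(s_t+s_ts_t'd_{k(t)}\big).$$
Use a star for evaluation at $\varphi^*$. When $\chi_t=1$, Taylor's formula yields
$$s_t+s_ts_t'd_k=s_t^*+\frac{\nabla^2p_t^*}{p_t^*}\,d_k+O\big(2^{o(k)}|d_k|^2\big).$$
By C1), $\int\nabla p_t^*\,dy=0$ and $\int\nabla^2p_t^*\,dy=0$. When $\chi_t=1$, the density of $Y_t$ given $\mathcal Y_{t-1}$ is $p_t^*(1+O(\rho^{m_k}))$. Thus $\chi_ts_t^*$ and $\chi_t\nabla^2p_t^*/p_t^*$ have negligible conditional means.

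Set $M_n=\sum_{t\le n}(\chi_ts_t^*-E[\chi_ts_t^*|\mathcal Y_{t-1}])$. By Lemma 3.1, there is a nondecreasing sequence $\omega_k=2^{o(k)}$ such that, for $n\in\mathcal E_k$, $|M_n|\le\omega_k2^{k/2}$ and
$$|J_n(\theta_n-\varphi^*)-M_n|\le C+\sum_{j\le k}\omega_j\big(2^{j/2}|d_j|+2^j|d_j|^2\big).\tag{9}$$
With $\alpha_k=2^k|d_k|$, (7)–(9) imply
$$\alpha_{k+1}\le C\omega_k2^{k/2}+C\sum_{j\le k}\omega_j\Delta_j\alpha_j.$$
Since $\sum_j\omega_j\Delta_j<\infty$, Gronwall's inequality gives $|d_k|\le2^{-k/2+o(k)}$. Substituting into (9),
$$J_n(\theta_n-\varphi^*)=M_n+O(n^{o(1)}),\tag{10}$$
and the theorem follows. □

### C. Rate of Convergence

*Theorem 3.5:* Assume C1)–C3). With the same relabeling, $\sqrt n(\theta_n-\varphi^*)\Rightarrow N(0,\Sigma)$.

*Proof:* By (8) and (10), $\sqrt n(\theta_n-\varphi^*)=\bar{\mathcal I}_n^{-1}M_n/\sqrt n+o(1)$ w.p. 1. By (6), the quadratic variation of this martingale array is $\bar{\mathcal I}_n^{-1}+o(1)$, which tends to $\Sigma$. Tameness gives $E\max_{t\le n}|M_t-M_{t-1}|^2/n\to0$. A martingale array whose quadratic variation converges to a constant, and whose largest increment tends to zero in $L^2$, is asymptotically normal with that variance [10, Theorem 3.2]. Apply this to each linear combination. □

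## IV. Linear Models Without Stability

### A. Algorithm and Main Result

Consider
$$Y_t=b_{X_t}'Z_t+\sigma_{X_t}e_t,\tag{11}$$
where the $e_t$ are independent standard normal variables, independent of $\{X_t\}$. The parameter $\varphi=(b,\sigma,A)$ lies in the Euclidean affine space in which the rows of $A$ sum to one. For a known $\epsilon>0$, which may be arbitrarily small, take
$$\Phi=\{|b_{il}|\le1/\epsilon,\quad\epsilon\le\sigma_i\le1/\epsilon,\quad a_{ij}\ge\epsilon\}.$$
All permutations of $S$ are relabelings. From now on $b_i,\sigma_i,a_{ij}$ denote the true values, and $\pi$ is the stationary law of $A$.

Let $B_i$ be the companion matrix with first row $b_i'$, and let $\iota$ be the first unit vector. Then $Z_{t+1}=B_{X_t}Z_t+\sigma_{X_t}e_t\iota$. Write $B_{s:t}=B_{X_t}\cdots B_{X_s}$. The top Lyapunov exponent
$$\gamma=\lim_nn^{-1}\log\|B_{1:n}\|\in[-\infty,\infty)$$
exists w.p. 1 and is constant [9].

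A1) $\varphi^*$ is interior to $\Phi$, and the pairs $(b_i,\sigma_i)$ are distinct.

A2) The $b_i$ are distinct and the $B_i$ are invertible. No nonempty finite union of nonzero proper subspaces of $\mathbb R^d$ is invariant under all the $B_i$.

Add three operations to the algorithm of Section II-D. They preserve its bounds on memory and work.

*Mode test:* Epoch $k$ is *calm* if $k=0$, or if $|Z_t|\le T_{k-1}$ for at least half of $t\in\mathcal E_{k-1}$. In any other epoch, the scan replaces (4) by
$$\ell_t(\beta)=\min\Big\{1,\ \min_j\frac{|Y_t-\beta_j'Z_t|}{1+|Z_t|}\Big\},\tag{12}$$
where $\beta$ denotes the AR coefficients of the grid point. In such an epoch, the relabeling rule compares AR coefficients only.

*Classification:* Let $\bar b_i$ be the coefficients of the current pilot, and put $\delta_k=(k+1)^{-1/4}$. Call $t\in\mathcal E_k$ *separated* if
$$|Z_t|>T_k\quad\text{and}\quad|(\bar b_i-\bar b_j)'Z_t|\ge\delta_k|Z_t|\ \text{ for all }i\ne j.$$
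This event belongs to $\mathcal Y_{t-1}$. Assign a separated time to the label minimizing $|Y_t-\bar b_i'Z_t|$. With sums over the $N_i$ times assigned to $i$ so far, put
$$G_i=I+\sum Z_tZ_t',\qquad\hat b_i=G_i^{-1}\sum Z_tY_t,\qquad\hat\sigma_i^2=\frac{\sum Y_t^2-\hat b_i'G_i\hat b_i}{N_i}.\tag{13}$$
Let $\hat A$ be the empirical transition matrix of the labels over pairs $(t-1,t)$ of separated times. Undefined ratios are given arbitrary values.

*Output:* In an epoch that is not calm, $\varphi_n=(\hat b,\hat\sigma,\hat A)$. In a calm epoch, $\varphi_n=\theta_n$, except that its AR coefficients are replaced by $\hat b$ whenever
$$n(\log n)^2\sum_i\operatorname{tr}G_i^{-1}\le1.\tag{14}$$

Let $b(n)$ denote the AR coefficients of $\varphi_n$, and put $R_n=\sum_{t\le n}(1+|Z_t|^2)$.

**Theorem 4.1:** *Consider (11). Assume A1), and assume that either $\gamma<0$ or A2) holds. For any initial values, after a random time-independent relabeling, the following statements hold.*

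*a) $|\varphi_n-\varphi^*|\le n^{-1/2+o(1)}$ w.p. 1.*

*b) $\sqrt n(\varphi_n-\varphi^*)\Rightarrow N(0,\Sigma)$. If $\gamma<0$, $\Sigma$ is the inverse information (3). If $\gamma\ge0$, $\Sigma$ is block diagonal, with blocks*
$$0\ \text{ for }b,\qquad\frac{\sigma_i^2}{2\pi_i}\ \text{ for }\sigma_i,\qquad\frac{\operatorname{diag}(a_i)-a_ia_i'}{\pi_i}\ \text{ for the }i\text{th row }a_i'\text{ of }A.\tag{15}$$

*c) Under A2), whatever the sign of $\gamma$, $|b(n)-b|\le R_n^{-1/2+o(1)}$ w.p. 1. If also $\gamma>0$, then $|b(n)-b|\le e^{-\gamma n+o(n)}$ w.p. 1.*

The nonzero blocks of (15) form the inverse Fisher information for an observer who sees the regimes and knows $b$.

*Remark 4.2:* For $d=1$, A2) says only that the $b_i$ are distinct and nonzero. For example, take $r=2$, $a_{ij}=1/2$, and $b_1=2$. The choices $b_2=1/3,\ 1/2,\ 3/4$ give, respectively, a stationary law with infinite absolute mean, a critical process, and an explosive process. The theorem covers all three.

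For every $d$, A2) holds for Lebesgue-almost all $b$. Indeed, outside a countable union of proper algebraic sets, the $b_i$ are distinct, the $B_i$ are invertible, $B_1$ and $B_2$ have no common eigenvalue, and all their positive powers have simple spectra. An invariant finite union then contains a nonzero proper subspace $V$ invariant under $B_1^m$ and $B_2^m$ for some $m\ge1$. For $i=1,2$, $B_i$ is a polynomial in $B_i^m$, so it preserves $V$. Since $B_1-B_2=\iota(b_1-b_2)'$, either $\iota\in V$ or $B_1=B_2$ on $V$. The first is impossible because $\iota$ is cyclic for $B_1$, and the second would give a common eigenvalue. This last step is classical; see [5].

### B. Preliminaries

Given the regimes, any $d$ consecutive noises add to the state a Gaussian vector with covariance at least $cI$. This holds because the map from these noises to the $d$ new observations is triangular, with bounded entries and diagonal entries at least $\epsilon$.

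*Lemma 4.3:* If A1) holds and $\gamma<0$, then C1)–C3) hold.

*Proof:* C1) is immediate. Since $n^{-1}\log\|B_{1:n}\|$ is bounded above and tends to $\gamma$, there is an $L$ with $E\log\|B_{1:L}\|<0$ for every initial regime. For small $\kappa\in(0,1]$ we then have $E\|B_{1:L}\|^\kappa<1$, and hence $E\|B_{1:n}\|^\kappa\le C\rho^n$. The backward series, as in [3], defines a stationary solution with $\bar E|Z_0|^\kappa<\infty$. From $Z_1=z$, we also have $E|Z_n|^\kappa\le C(1+|z|^\kappa)$.

Couple the process with a stationary copy so that their regimes agree from time $\lfloor n/2\rfloor$ on, except with probability $C\rho^n$. Use the same noises up to time $n-d$. On the event of agreement, the difference $D$ of the states after $n-d$ steps has $\kappa$th moment at most $C(1+|z|^\kappa)\rho^n$. After the last $d$ Gaussian noises, the conditional laws differ in total variation by at most $C\min(1,|D|)\le C|D|^\kappa$. This proves C2), and it shows that $Z_0$ has a stationary density.

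For C3), note that normal densities with distinct mean–variance pairs are linearly independent over the polynomials, as one sees by comparing their decay as $y\to+\infty$. The pairs $(b_i'Z_0,\sigma_i)$ are distinct w.p. 1.

Suppose that $p_\infty(\cdot;\varphi)=p_\infty(\cdot;\varphi^*)$. The components of the two mixtures then match through a permutation. One permutation works on a set of values of $Z_0$ of positive Lebesgue measure, so after relabeling $\varphi=(b,\sigma,\tilde A)$. The mixture weights agree at time $0$, and by stationarity at time $1$. By (1), $(\tilde A-A)'F_0u_0=0$ w.p. 1. Since $Y_0$ has a positive conditional density, linear independence gives $\tilde A=A$.

Similarly, $q(v)=0$ implies $\sum_if_i(\partial_vu_{0i}+u_{0i}\partial_v\log f_i)\equiv0$. Linear independence gives $\partial_vb=0$, $\partial_v\sigma=0$, and $\partial_vu_0=0$. Differentiating (1) gives $(\partial_vA)'F_0u_0=0$, so $v=0$. □

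The next lemma includes the critical case $\gamma=0$.

*Lemma 4.4:* Suppose that $\gamma\ge0$ and the $B_i$ are invertible. For $n\ge2d$ and $T\ge2$, uniformly in the initial state,
$$P(|Z_{n+1}|\le T)\le C\Big(\frac{\log T}{\log n}+\frac1T+\frac T{n^{1/4}}\Big).\tag{16}$$
Moreover, w.p. 1:

i) the fraction of times with $|Z_t|\le T_k$ is $O(k^{-1/2})$, in $\mathcal E_k$ and uniformly over its scan blocks;

ii) $R_n\ge n^{1+c}$ for large $n$;

iii) if $\gamma>0$, then $|Z_n|\ge e^{\gamma n-o(n)}$.

*Proof:* Put $h_l=\log\|B_{n-l+1:n}\|$, with $h_0=0$. By invertibility, the increments of $h_l$ are bounded. Given the regimes, $Z_{n+1}$ is Gaussian. Grouping the noises into blocks of length $d$ shows that its covariance has trace at least $c\sum_{l\le n-d}e^{2h_l}$. Considering the coordinate of largest variance, we get
$$P\big(|Z_{n+1}|\le T\mid\{X_t\}\big)\le CT\Big(\sum_{l=0}^{n-d}e^{2h_l}\Big)^{-1/2}.\tag{17}$$

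Let $\check X$ be the time-reversed regime chain, started from $\check X_0=1$. Its transition probabilities are at least $\epsilon^2$. The law of $(X_n,\dots,X_1)$ has density at most $C$ with respect to that of $(\check X_1,\dots,\check X_n)$. It therefore suffices to study $h_l=\log\|B_{\check X_1}\cdots B_{\check X_l}\|$, for which again $h_l/l\to\gamma$.

We claim that $Eh_\tau\ge-C$ for every bounded stopping time $\tau\ge1$. Let $\tau'$ be the first $l\ge\tau$ with $\check X_l=1$. Since $E(\tau'-\tau)\le\epsilon^{-2}$, we have $Eh_{\tau'}\le Eh_\tau+C$. Repeating the stopping rule after $\tau'$ produces independent, identically distributed cycles. Submultiplicativity and the strong law give $Eh_{\tau'}\ge\gamma E\tau'\ge0$, which proves the claim.

Let $\tau$ be the first exit of $h_l$ from $(-\frac14\log n,\ 2\log T)$, capped at $n-d$. Then
$$-C\le Eh_\tau\le2\log T+C-\tfrac14(\log n)\,P(\text{exit below}).$$
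Thus an exit below has probability at most $C\log T/\log n$. Otherwise the sum in (17) is at least $\min\{T^4,(n-d)n^{-1/2}\}$. This proves (16).

Apply (16) conditionally, and use Lemma 3.1 with $L=\lceil2^{k/8}\rceil$. The choice $T=T_k$ gives i). The choice $T=2^{\eta k}$, with $\eta$ small, shows that eventually $|Z_t|>2^{\eta k}$ on at least a third of $\mathcal E_k$. This gives ii). For iii), keep only the term $\|B_{d+1:n}\|^2=e^{2\gamma n+o(n)}$ in (17), take $T=e^{(\gamma-\eta)n}$, and apply the Borel–Cantelli lemma conditionally on the regimes. □

*Lemma 4.5:* Assume A2).

i) For each $\eta>0$ there are $L$ and $c>0$ such that, for all unit vectors $z,w$ and every initial regime,
$$\frac1L\sum_{l=1}^LP\big(|w'B_{1:l}z|<c|B_{1:l}z|\big)\le\eta.$$

ii) There are $L_0$ and $c_0>0$ with the following property. Let $i\in S$, and let $\mathcal W$ be a set of at most $r^2$ unit vectors. On $\{|Z_t|\ge1/c_0\}$, with $\mathcal F_{t-1}$-conditional probability at least $c_0$, some $l\in(t,t+L_0]$ satisfies
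$$X_l=i,\quad|e_l|\le1,\quad|Z_l|\ge c_0|Z_t|,\quad|w'Z_l|\ge c_0|Z_l|\ \ (w\in\mathcal W).\tag{18}$$

*Proof:* Suppose that i) fails. For each $L$, choose a counterexample with $c=1/L$, and average the laws of $(X_l,B_{1:l}z/|B_{1:l}z|)$ over $l\le L$. This is a Feller chain on a compact space. A subsequence of the averages therefore converges to an invariant law $\mu$, while the vectors $w$ converge. By the portmanteau theorem, $\mu$ gives mass at least $\eta$ to a hyperplane.

We now use Furstenberg's argument [8]. Consider subspaces $V$ of the smallest dimension that carries positive mass. Distinct ones intersect in null sets, so $g(j,V)=\mu(\{j\}\times V)/\pi_j$ attains its maximum, at finitely many pairs. Invariance gives
$$g(j,V)=\sum_i\frac{\pi_ia_{ij}}{\pi_j}\,g(i,B_j^{-1}V),$$
an average with positive weights. Hence, if $(j,V)$ is a maximizer, so is $(i,B_j^{-1}V)$ for every $i$. The subspaces that are maximizers for every label thus form a nonempty finite family, which each $B_j^{-1}$ permutes. This contradicts A2).

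For ii), apply i) with $\eta=1/(2r^2)$. For each value of $Z_t$, some regime word of length at most $L$ has a product $B$ with $|w'BZ_t|\ge c|BZ_t|$ for all $w\in\mathcal W$. With probability bounded below, the chain follows this word and then visits $i$, while all the noises lie in $[-1,1]$. In that case $Z_l=BZ_t+O(1)$. Since $|BZ_t|\ge c|Z_t|$, (18) holds for small $c_0$. □

### C. Convergence

*Lemma 4.6:* Under the hypotheses of Theorem 4.1, the following hold w.p. 1.

i) If $\gamma<0$, all late epochs are calm, and $\theta_n$ satisfies the conclusions of Theorems 3.4 and 3.5. If $\gamma\ge0$, no late epoch is calm.

ii) After a time-independent relabeling, $|\bar b-b|=O(k^{-1/2})$, and only finitely many separated times receive a wrong label.

iii) If $\gamma\ge0$, the fraction of times $t\le n$ that are separated tends to one.

*Proof:* Let $\gamma<0$. By Lemma 4.3 and (6) with $\xi_t=\chi_t^\circ$, late epochs are calm. The proofs in Section III are unaffected by changing finitely many pilots. This gives i) and the bound on $\bar b$.

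Let $\gamma\ge0$. By Lemma 4.4 i), no late epoch is calm. Eventually $|e_t|\le k$ on $\mathcal E_k$. At the grid point nearest to $\varphi^*$,
$$\ell_t\le1\{|Z_t|\le T_k\}+C2^{-k/(2p)}+Ck/T_k,$$
so its block average is $O(k^{-1/2})$.

For a general grid point, put $D=\max_i\min_j|b_i-\beta_j|$, and suppose $D>0$. Use (18) with a maximizing $i$ and the normalized vectors $b_i-\beta_j$, $j\in S$. On $\{|Z_t|>T_k\}$ this gives
$$E\Big[\sum_{l=1}^{L_0}\ell_{t+l}(\beta)\,\Big|\,\mathcal F_{t-1}\Big]\ge cD-C/T_k.$$
Condition $\lceil2^{k/8}\rceil$ steps earlier, and apply (16) and Lemma 3.1. Uniformly over the grid, the block average is at least $cD-Ck^{-1/2}$. The winner therefore has $D=O(k^{-1/2})$. Since the $b_i$ are distinct, it is that close to a relabeling of $b$, and the relabeling rule eventually fixes the labels.

In both cases, at a late separated time with $X_t=i$,
$$|Y_t-\bar b_i'Z_t|\le Ck^{-1/2}|Z_t|+Ck<\delta_k|Z_t|/2.$$
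The assigned label is therefore $i$, which proves ii).

For iii), fix $\eta$ and take $L,c$ from Lemma 4.5 i). Let $\xi_t$ be the fraction of $l\in\{1,\dots,L\}$ such that, for some $i\ne j$,
$$|(b_i-b_j)'B_{t:t+l-1}Z_t|<c\,|b_i-b_j|\,|B_{t:t+l-1}Z_t|.$$
Then $E[\xi_t|\mathcal F_{t-1}]\le r^2\eta$. By Lemma 3.1, with a shifted index, the average of $\xi_t$ over $\mathcal E_k$ is at most $r^2\eta+o(1)$. Also $Z_{t+l}=B_{t:t+l-1}Z_t+O(k)$. Hence, for large $k$, a time $t+l\in\mathcal E_k$ is separated whenever $l$ is not counted in $\xi_t$ and $|Z_{t+l}|>T_k$. Use Lemma 4.4 i) and let $\eta\to0$. □

For explosive data, the usual least-squares bound $O(\log R_n)$ on the self-normalized error is of order $n$. That is too large to yield even consistency of $\hat\sigma_i$. The next lemma improves it by controlling the condition number of $G_i$. At time $n$, put
$$\lambda_{i,n}=\lambda_{\min}(G_i),\qquad Q_{i,n}=(\hat b_i-b_i)'G_i(\hat b_i-b_i).$$

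*Lemma 4.7:* Under the hypotheses of Theorem 4.1, w.p. 1,
$$Q_{i,n}=O\big(\log(R_n/\lambda_{i,n})+\log\log R_n\big).\tag{19}$$
If A2) holds, then for each $\eta>0$ and all large $n$ with $R_n\ge n^{1+\eta}$,
$$\lambda_{i,n}\ge R_n\exp\{-C(\log\log R_n)^2\}.\tag{20}$$

*Proof:* Let $\zeta_t$ indicate that $t$ is separated, and put $\zeta_t^i=\zeta_t1\{X_t=i\}$. Define
$$V_n=\sum_{t\le n}\zeta_t^iZ_tZ_t',\qquad W_n=\sum_{t\le n}\zeta_t^iZ_te_t.$$
Given $\mathcal F_{t-1}$ and $X_t$, the vector $\zeta_t^iZ_t$ is known and $e_t$ is standard normal. For such sums, [1, Theorem 1] states that, for fixed $\lambda>0$, with probability at least $1-\delta$,
$$W_n'(\lambda I+V_n)^{-1}W_n\le\log\det(I+V_n/\lambda)+2\log(1/\delta)\quad\text{for all }n.$$
Apply this with $\lambda=2^j$ and $\delta=\delta'(j+1)^{-2}$ for all $j\ge0$, where $\delta'>0$ is arbitrarily small. At time $n$, choose $j$ with $2^j\le\lambda_{\min}(I+V_n)<2^{j+1}$. Then $2^jI+V_n\le2(I+V_n)$ and $j\le\log_2R_n$, so w.p. 1
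$$W_n'(I+V_n)^{-1}W_n=O\big(\log(R_n/\lambda_{\min}(I+V_n))+\log\log R_n\big).$$
By Lemma 4.6 ii), both $G_i-(I+V_n)$ and $G_i(\hat b_i-b_i)-\sigma_iW_n$ are eventually constant. As $G_i$ and $I+V_n$ both dominate $I$, they are comparable within a constant factor. This proves (19).

For (20), let $\nu_j=\#\{t\le n:|Z_t|\ge2^j\}$. We have $R_n\le2n+4\sum_{j\ge0}4^j\nu_j$, with $O(\log R_n)$ nonzero terms. So some $j$ satisfies
$$4^j\nu_j\ge cR_n/\log R_n.$$
Since $\nu_j\le n\le R_n^{1/(1+\eta)}$, this $j$ lies between $c\log R_n$ and $C\log R_n$.

The count $\nu_j$ may be as small as one, so we move to a slightly lower level. For large $n$, $|Z_{t+1}|\le C(|Z_t|+\log n)$ for all $t\le n$. Put $m=\lceil(\log j)^2\rceil$ and $h=j-C_1m$, with $C_1$ a large fixed integer. Then $2^h\ge n^c$, which exceeds $|Z_1|$ and any fixed multiple of $\log n$. Going backward from a visit to level $2^j$, the $m$ preceding states exist and all have norm at least $2^h$. Thus $\nu_h\ge\max(\nu_j,m)$.

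Fix a finite $(c_0/2)$-net of the unit sphere. For each level $h$ and each $w$ in the net, start a *trial* whenever $|Z_t|\ge2^h$ and more than $L_0$ steps have passed since the previous start. The trial succeeds if (18) occurs, with $\mathcal W$ consisting of $w$ and the normalized differences of the $b$'s. Each trial succeeds with conditional probability at least $c_0$.

By Azuma's inequality, the probability that $N$ trials occur and fewer than $c_0N/2$ of the first $N$ succeed is at most $e^{-cN}$. These bounds are summable over $N\ge c(\log h)^2$ and over $h$. At least $\nu_h/(L_0+1)-1$ trials are completed by time $n$. So w.p. 1, for large $n$, each $w$ has at least $c\nu_h$ successes by time $n$.

A success time $l$ has $|Z_l|\ge c_02^h>T_{k(n)}$, and the earliest such time tends to infinity with $n$. By (18) and Lemma 4.6 ii), these times are separated and assigned to $i$. For a unit vector $x$, the successes of the nearest net point satisfy $|x'Z_l|\ge c_0^22^h/2$. Therefore
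$$\lambda_{i,n}\ge c4^h\nu_h\ge c4^{-C_1m}R_n/\log R_n,$$
which is (20). □

### D. Rate of Convergence

*Proof of Theorem 4.1 for $\gamma\ge0$:* Eventually $\varphi_n=(\hat b,\hat\sigma,\hat A)$. By Lemma 4.4 ii), (20) holds for all large $n$. Since $\log R_n=O(n)$, (19) gives
$$Q_{i,n}=O\big((\log\log R_n)^2\big)=O\big((\log n)^2\big).$$
Consequently,
$$|\hat b_i-b_i|^2\le Q_{i,n}/\lambda_{i,n}\le R_n^{-1+o(1)}=o(1/n).$$
With Lemma 4.4 iii), this proves c).

The numerator of $\hat\sigma_i^2$ in (13) equals $\sum(Y_t-b_i'Z_t)^2+|b_i|^2-Q_{i,n}$. By Lemma 4.6, w.p. 1,
$$\hat\sigma_i^2-\sigma_i^2=\frac{\sigma_i^2\sum_{t\le n}\zeta_t^i(e_t^2-1)+O((\log n)^2)}{n(\pi_i+o(1))},$$
$$\hat a_{ij}-a_{ij}=\frac{\sum_{2\le t\le n}\zeta_{t-1}^i\zeta_t\,(1\{X_t=j\}-a_{ij})+O(1)}{n(\pi_i+o(1))}.$$
Both sums are martingales, because $\zeta_t$ is $\mathcal F_{t-1}$-measurable. Lemma 3.1 gives a).

By Lemma 4.6 iii) and bounded convergence, replacing every $\zeta_t$ by one changes these martingales by $o(\sqrt n)$ in $L^2$. The resulting martingales are mutually orthogonal, except for those belonging to the same row of $A$. Their covariances per unit time tend to $2\pi_i$ and $\pi_i(\operatorname{diag}(a_i)-a_ia_i')$, respectively. The martingale central limit theorem and the delta method give (15). □

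*Proof of Theorem 4.1 for $\gamma<0$:* By Lemma 4.6 i), $\theta_n$ satisfies a) and b). Here $R_n\le n^C$ eventually, so $Q_{i,n}=O(\log n)$. Whenever (14) holds,
$$|\hat b-b|^2=O\big(1/(n\log n)\big).\tag{21}$$
This proves a). It also proves b) if (14) holds only finitely often w.p. 1.

Suppose instead that (14) holds infinitely often with positive probability. Put $\operatorname{gap}(z)=\min_{i\ne j}|(b_i-b_j)'z|$. Late separated times have gap at least $\delta_kT_k/2$, which tends to infinity. By C2), the ergodic theorem applies from any initial state, so (14) forces
$$\bar E\big[(w'Z_0)^2;\ \operatorname{gap}(Z_0)\ge T\big]=\infty\quad\text{for all }w\ne0,\ T>0.\tag{22}$$

Let $v$ be a direction with AR components $v_1,\dots,v_r$, and put $x_j=(y-b_j'Z_0)/\sigma_j$. Then
$$\partial_vp_\infty(y)=\sum_jf_j(y)P_j(x_j),$$
where $P_j$ is a polynomial of degree at most two with linear coefficient $u_{0j}v_j'Z_0/\sigma_j$. Choose $i$ to maximize the coefficient norm $\|P_i\|$, and suppose $\operatorname{gap}(Z_0)\ge T$. On $|x_i|\le1$, the terms with $j\ne i$ are $o(1)\|P_i\|$ as $T\to\infty$, uniformly, and $p_\infty\le C$. For large $T$, equivalence of norms on quadratic polynomials gives
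$$\int\frac{(\partial_vp_\infty)^2}{p_\infty}\,dy\ge c\|P_i\|^2\ge c\max_j(v_j'Z_0)^2.$$
By (22), $q(v)=\infty$ unless every $v_j$ vanishes. The AR block of $\Sigma$ is then zero, so the AR coefficients of $\theta_n$ have error $o_P(n^{-1/2})$. By (21), the replacement does not change the limit law. This proves b).

For c), fix $\eta>0$. If $R_n\ge n^{1+\eta}$ and $n$ is large, then (20) implies (14), and $|b(n)-b|\le R_n^{-1/2+o(1)}$. Otherwise a) gives $|b(n)-b|\le R_n^{-1/(2+2\eta)+o(1)}$. Let $\eta\to0$. □

## V. Sharpness

The algorithm of [11] is $\tilde\varphi_n=\Pi_\Phi(\tilde\varphi_{n-1}+\varepsilon_nS_n)$. Here $\Pi_\Phi$ is the projection onto $\Phi$, and $S_n$ is the score computed from the running filter and its derivative.

*Proposition 5.1:* In (11), let $d=1$ and $\gamma>0$, and assume A1) and A2). If $\varepsilon_n\ge e^{-o(n)}$, then w.p. 1, $\tilde\varphi_n$ does not converge to any relabeling of $\varphi^*$.

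*Proof:* By symmetry, it suffices to consider $\varphi^*$. The component of $S_n$ for the first AR coefficient is
$$\frac{\sum_jw_jf_j+u_1f_1Z_n(Y_n-\beta_1Z_n)/\tau_1^2}{\sum_ju_jf_j}.$$
The filter entries $u_j\ge\epsilon$, their derivatives $w_j$, and the current estimates $\beta_1,\tau_1$ of $b_1,\sigma_1$ are $\mathcal F_{n-1}$-measurable.

Suppose that $\tilde\varphi_{n-1}$ is close to $\varphi^*$ and $|Z_n|$ is large. On $\{X_n=i,|e_n|\le1\}$, we have $f_j/f_i\le e^{-cZ_n^2}$ for $j\ne i$. If $\max_j|w_j|\ge|Z_n|^3$, take a maximizing $i$. The component then exceeds $|Z_n|$ in absolute value. Otherwise take $i=1$. The component is then an $\mathcal F_{n-1}$-measurable term plus $\sigma_1Z_ne_n/\tau_1^2+o(1)$. In either case,
$$P\big(|S_n|\ge c|Z_n|\mid\mathcal F_{n-1}\big)\ge c.$$
By the conditional Borel–Cantelli lemma and Lemma 4.4 iii), $\varepsilon_n|S_n|$ is unbounded w.p. 1 on the event of convergence. But convergence to an interior point forces $\varepsilon_nS_n\to0$. □

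*Proposition 5.2:* In (11), fix $\sigma$ and $A$. Let $\tilde b(n)$ be any estimator based on the observations and the regimes up to time $n$. For Lebesgue-almost every $b$,
$$P\big(R_n^{1/2}|\tilde b(n)-b|\to0\big)=0.$$

*Proof:* Give $b$ a standard Gaussian prior. The posterior is Gaussian, with precision matrix at most $CR_nI$. Under the joint law, therefore, $P(R_n^{1/2}|\tilde b(n)-b|\le\eta)\le C\eta$ for every $n$. Apply Fatou's lemma, let $\eta\to0$, and use Fubini's theorem. □

## VI. Conclusion and Extensions

Under the conditions of Theorem 4.1, one fixed-memory recursion estimates a linear Gaussian AR model with Markov regime from any initial value, whether or not the model is stable. It attains the inverse-information covariance, and under A2) it attains the optimal rate exponent for the AR coefficients.

The results are asymptotic and count operations in exact real arithmetic. The scan becomes accurate slowly when $p$ is large, so a faster pilot would be valuable. When $\gamma\ge0$, we have not treated coefficients that violate A2), such as regimes sharing a unit root. Intercepts and non-Gaussian noise in the unstable case are also left open.

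## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Adv. Neural Inf. Process. Syst.*, vol. 24, 2011.

[2] L. Bako, K. Boukharouba, E. Duviella, and S. Lecoeuche, "A recursive identification algorithm for switched linear/affine models," *Nonlinear Anal.: Hybrid Syst.*, vol. 5, pp. 242–253, 2011.

[3] A. Brandt, "The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients," *Adv. Appl. Probab.*, vol. 18, pp. 211–220, 1986.

[4] I. Berkes, L. Horváth, and S. Ling, "Estimation in nonstationary random coefficient autoregressive models," arXiv:0903.0022, 2009.

[5] F. Beukers and G. Heckman, "Monodromy for the hypergeometric function ${}_nF_{n-1}$," *Invent. Math.*, vol. 95, pp. 325–354, 1989.

[6] O. Cappé, "Online EM algorithm for hidden Markov models," *J. Comput. Graph. Statist.*, vol. 20, pp. 728–749, 2011.

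[7] R. Douc, É. Moulines, and T. Rydén, "Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime," *Ann. Statist.*, vol. 32, pp. 2254–2304, 2004.

[8] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, pp. 377–428, 1963.

[9] H. Furstenberg and H. Kesten, "Products of random matrices," *Ann. Math. Statist.*, vol. 31, pp. 457–469, 1960.

[10] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. New York: Academic, 1980.

[11] V. Krishnamurthy and G. G. Yin, "Recursive algorithms for estimation of hidden Markov models and autoregressive models with Markov regime," *IEEE Trans. Inf. Theory*, vol. 48, pp. 458–476, 2002.

[12] V. Krishnamurthy and T. Rydén, "Consistent estimation of linear and nonlinear autoregressive models with Markov regime," *J. Time Ser. Anal.*, vol. 19, pp. 291–307, 1998.

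[13] Y. A. Kutoyants and A. Motrunich, "On multi-step MLE-process for Markov sequences," arXiv:1601.08174, 2016.

[14] T. L. Lai and C. Z. Wei, "Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters," *J. Multivariate Anal.*, vol. 13, pp. 1–23, 1983.

[15] S. Le Corff and G. Fort, "Online expectation maximization based algorithms for inference in hidden Markov models," arXiv:1108.3968, 2011.

[16] F. LeGland and L. Mevel, "Recursive estimation in hidden Markov models," in *Proc. 36th IEEE Conf. Decision and Control*, 1997.

[17] Y. Liu, Z. Liu, and L. Guo, "Learning a class of mixed linear regressions: Global convergence under general data conditions," arXiv:2503.18500, 2025.

[18] T. Rydén, "On recursive estimation for hidden Markov models," *Stochastic Process. Appl.*, vol. 66, pp. 79–96, 1997.

[19] B. Sayedana, M. Afshari, P. E. Caines, and A. Mahajan, "Strong consistency and rate of convergence of switched least squares system identification for autonomous Markov jump linear systems," arXiv:2112.10753.

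[20] V. B. Tadić, "Analyticity, convergence and convergence rate of recursive maximum likelihood estimation in hidden Markov models," *IEEE Trans. Inf. Theory*, vol. 56, pp. 6406–6432, 2010.

[21] R. Vidal and B. D. O. Anderson, "Recursive identification of switched ARX hybrid models: Exponential convergence and persistence of excitation," in *Proc. 43rd IEEE Conf. Decision and Control*, 2004.
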